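# On the Price of Non-Convexity in Bandit Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** With full information, online linear optimization over a set is exactly as hard as over its convex hull. We show that with bandit feedback the two problems can be polynomially far apart, in the standard model where all bounded losses are allowed. A union of two Euclidean balls forces regret $\Omega(d\sqrt T)$, while its convex hull admits $O(\sqrt{dT\log T})$. For a suitable convex set of losses the gap becomes a factor of $d$, up to a logarithm, and the hull is essentially as easy as with full information. The same tools give an explicit formula for the minimax regret of every domain that is rotationally symmetric about a subspace of fixed dimension. The formula does not require convexity, and is tight up to $\sqrt{\log T}$ at every horizon.

## 1 Introduction

In bandit linear optimization, a player and an adversary interact for $T$ rounds. In round $t$ the player picks $w_t$ from a compact domain $\mathcal W$, the adversary picks a loss vector $x_t$, and only the number $\langle x_t,w_t\rangle$ is revealed. The player tries to keep small the expected regret

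$$\mathbb E\Big[\sum_{t=1}^T\langle x_t,w_t\rangle\Big]-\min_{w\in\mathcal W}\mathbb E\Big[\sum_{t=1}^T\langle x_t,w\rangle\Big].\tag{1}$$

The ratio between the best attainable regret and its full-information counterpart is the price of bandit information [4]. It depends on the domain in a delicate way. In dimension $d$, the following is known up to logarithmic factors:

- Every domain admits regret $d\sqrt T$, and the origin-centered Euclidean ball admits $\sqrt{dT}$ [2].
- A ball at constant distance from the origin forces $d\sqrt T$. So does a cylinder, once $T$ is of order $d^4$ (Shamir [13]).
- The $\ell_p$ balls admit $\sqrt{dT}$ for $p\le2$, and force $d\sqrt T$ for $p>2$ and large $T$ [3]. Variance-dependent versions appear in [6].
- The rate $\sqrt{dT}$ extends to certain smooth, symmetric, strongly convex bodies [7].

Shamir [13] also questioned the common practice of transferring lower bounds from $\mathcal W$ to $\operatorname{conv}(\mathcal W)$. He showed that binary losses are easier on the simplex than on its corners, because the whole loss vector can be read from the digits of a single observation. That argument needs a finite set of losses and about $d$ digits of precision, and he also showed that the simplex becomes hard again with continuous losses. This leaves open whether the transfer is valid in the standard model.

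Our main contribution is to show that it is not. We take Shamir's shifted ball together with its mirror image. This domain forces regret $\Omega(d\sqrt T)$, even with i.i.d. losses, while its convex hull admits $O(\sqrt{dT\log T})$ against any adversary. The two games have the same admissible losses and the same optimal values. The improvement needs only $O(\log d)$ bits of feedback per round and $2d$ additional actions, none of which is optimal for any nonzero loss. If the losses are restricted to a suitable convex body, the lower bound persists and the upper bound drops to $O(\sqrt{T\log T})$. Thus essentially the whole price of $d$ can be due to non-convexity.

A second contribution concerns the suggestion in [13] that distance from the origin, variance and flatness should determine the regret of a domain. We make this precise for a class containing all domains built from a bounded number of balls and halfspaces. For each of them, one explicit expression gives a lower bound against i.i.d. losses and a nearly matching upper bound against adaptive ones. In particular, it shows how far the lower bounds of [13] for shifted balls, cylinders and capped balls can be extended.

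It is well known that suboptimal actions can be informative. See [8] for instance-dependent bounds in linear bandits, and [5, Appendix D.4] for a logistic bandit that becomes harder when actions are removed. We are not aware of an earlier polynomial separation between the minimax regrets of a set and its hull in the standard linear model.

### 1.1 Techniques and Main Ideas

Write a point as $w=(s,z)$, where $s$ lies along the axis of symmetry and $z\in\mathbb R^d$. As in [13], the adversary hides a direction in the $z$-coordinates and adds noise along the axis. Points with $s=0$ avoid this noise, and are $d$ times more informative than points where $s$ has constant size.

The two balls contain no such quiet points, but their hull does. Randomizing between the balls reproduces the expected loss of a quiet point, but does not cancel the noise.

Having quiet points is not sufficient, since the cylinder has them too. What matters is how the cost of visiting them compares with the value of knowing the hidden direction. On the hull of the two balls, whenever the first is large, curvature makes the second small. Our formula balances these two quantities, in the spirit of the information ratio [12].

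The lower bound is an Assouad-type argument with a stopping time (compare [9, Chapter 24]). The upper bound is mirror descent, regularized by a self-concordant barrier of a low-dimensional section of the hull. Inside the section we use the Dikin ellipsoid estimator of [1]. The other directions are estimated by occasional coordinate probes, as in [2]. The new step is to choose the location of the probes from the current dual point, and to bound their effect by the same quantities that appear in the lower bound.

## 2 Preliminaries

Domains are compact sets spanning $\mathbb R^k\times\mathbb R^d$, with $k,d\ge1$. We write $w=(s,z)$ and $x=(x',x'')$. The Euclidean norm is $\|\cdot\|$, the standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$, and $c,C$ denote positive universal constants. We assume $T\ge2$.

A loss vector is *valid* if $|\langle x,w\rangle|\le1$ for all $w\in\mathcal W$. This condition is the same for $\mathcal W$ and its hull. Let $R_T(\mathcal W)$ be the minimax value of (1) when the adversary picks valid losses, possibly depending on the player's past actions. Let $R^{\rm iid}_T(\mathcal W)\le R_T(\mathcal W)$ be the value for i.i.d. valid losses. If the losses must lie in a smaller set $\mathcal X$, we write $R_T(\mathcal W,\mathcal X)$ and $R_T^{\rm iid}(\mathcal W,\mathcal X)$. By [2] and the trivial bound, every domain satisfies

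$$R_T(\mathcal W)\le \min\big\{2T,\ C(k+d)\sqrt{T\log T}\big\}.\tag{2}$$

A domain is *axial* if $(s,z)\in\mathcal W$ implies $(s,Uz)\in\mathcal W$ for every orthogonal $U$. Any domain obtained from $k$ balls and halfspaces by unions, intersections, convex hulls and Minkowski sums is axial, about a subspace containing their centers and normals.

An axial domain is *normalized* if

$$\max_{w\in\mathcal W}\|z\|=1,\qquad \|a\|\le\max_{w\in\mathcal W}|\langle a,s\rangle|\le3\sqrt k\,\|a\|\quad\text{for all }a\in\mathbb R^k.\tag{3}$$

Invertible linear maps do not change the game, so by John's theorem (3) costs no generality. The factor 3 only lets us treat our examples without rescaling. On a normalized domain, valid losses satisfy $\|x'\|\le1$ and $\|x''\|\le1$.

## 3 A Domain and Its Convex Hull

Let $k=1$, and let $\mathcal B$ be the union of the closed unit balls centered at $(2,0)$ and $(-2,0)$ in $\mathbb R\times\mathbb R^d$. Its hull lies between the origin-centered balls of radii 1 and 3, so its full-information regret is $\Theta(\sqrt T)$.

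**Theorem 1.** *For all $T\ge d^2$,*

$$R^{\rm iid}_T(\mathcal B)\ge c\,d\sqrt T\qquad\text{and}\qquad R_T(\operatorname{conv}(\mathcal B))\le C\sqrt{dT\log T}.$$

The first inequality is a bounded-loss version of the argument for [13, Theorem 2]. The second does not follow from [2, 3, 7], since the boundary of the hull contains line segments.

The separation in [13, Theorem 4] comes from restricting the losses to a finite set. A convex restriction already gives a larger one.

**Theorem 2.** *Let $\mathcal X$ be the convex body of valid losses for $\mathcal B$ with $\|x''\|\le1/\sqrt d$. For all $T\ge d^3$,*

$$R^{\rm iid}_T(\mathcal B,\mathcal X)\ge c\,d\sqrt T\qquad\text{and}\qquad R_T(\operatorname{conv}(\mathcal B),\mathcal X)\le C\sqrt{T\log T}.$$

Up to logarithms, no origin-symmetric pair $(\mathcal W,\mathcal X)$ has a larger gap. Indeed, scale the pair so that $\max\langle x,w\rangle=1$. Then (2) bounds the regret on $\mathcal W$. On the hull, choosing between a maximizing $x$ and $-x$ with a slightly biased coin forces $\Omega(\sqrt T)$.

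We also prove three refinements of both theorems:

- **Few extra points.** The upper bounds are attained by playing only in $\mathcal B$ and at the $2d$ points $(0,\pm e_i/2)$, which are interior to the hull.
- **Low precision.** The upper bounds hold if each observation is rounded, randomly and without bias, to a neighboring multiple of $1/d$.
- **Finite domains.** For each $d$ and $T$, the set $\mathcal B$ can be replaced by a finite origin-symmetric subset.

## 4 From Examples to a Formula

Let $\mathcal W$ be axial. For $a\in\mathbb R^k$ and $b\ge0$, define

$$h(a,b)=\max_{w\in\mathcal W}\big(\langle a,s\rangle+b\|z\|\big),\qquad V(w)=d+d^2\frac{\|s\|^2}{\|z\|^2},$$

with $V(w)=\infty$ when $z=0$. If the mean loss is $-(a,bu)$ for an unknown unit vector $u$, then $h(a,b)$ is the optimal gain. The quantity $V(w)$ measures the variance of an estimate of $bu$ made from one random rotation of $w$. For $b>0$, let

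$$G(a,b)=h(a,b)-h(a,0),\qquad H(a,b)=\frac1{b^2}\inf_{w\in\mathcal W,\ z\ne0}\big(h(a,b)-\langle a,s\rangle\big)V(w).$$

Informally, $G$ is the regret per round of not knowing $u$, and $H$ is the total regret of learning it. Multiplying $(a,b)$ by $\lambda>0$ multiplies $G$ by $\lambda$ and $H$ by $1/\lambda$. Finally, set

$$\Psi_T(\mathcal W)=\sup_{\|a\|\le1,\ 0<b\le1}\ \min\{T\,G(a,b),\ H(a,b)\}.\tag{4}$$

**Theorem 3.** *For every normalized axial domain and every $T\ge2$,*

$$\frac ck\,\Psi_T(\mathcal W)\ \le\ R^{\rm iid}_T(\mathcal W)\ \le\ R_T(\mathcal W)\ \le\ Ck^2\,\Psi_T(\mathcal W)\sqrt{\log T}.$$

Flatness enters through $G$, while distance from the origin and variance enter through $V$. The functions $h$ and $G$ depend only on the convex hull. The infimum defining $H$ runs over the domain itself, and this is the only place where convexification helps.

Writing $V_{\min}=\inf_{\mathcal W}V\ge d$, we have

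$$\min\big\{T,\sqrt{V_{\min}T}\big\}\le\Psi_T\le\min\Big\{T,\sqrt{T\sup\nolimits_{a,b}G(a,b)H(a,b)}\Big\}.\tag{5}$$

For the left inequality, take $a=0$, so that $G=b$ and $H=V_{\min}/b$, and choose $b=\min\{1,\sqrt{V_{\min}/T}\}$. The right one follows from $G\le b$ and $\min\{TG,H\}\le\sqrt{TGH}$.

By (2), (5) and Theorem 3, convexifying an axial domain with fixed $k$ gains at most a factor $O(\sqrt{d\log T})$. So Theorem 1 is optimal in this class up to logarithms. We make no such claim for arbitrary domains.

## 5 Shifted Balls, Cylinders and Caps

We now evaluate (4) on the modifications of the ball considered in [13].

**Theorem 4.** *Let $k=1$. Up to universal constant factors, $\Psi_T$ is as follows.*

1. *For the unit ball centered at $(\alpha,0)$, with $0\le\alpha\le2$:*
$$\min\Big\{T,\ \sqrt{\big(d+d^2\max\{\alpha-1,0\}\big)T}\Big\}.$$
2. *For the cylinder $\{|s|\le1,\ \|z\|\le1\}$:*
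$$\min\big\{T,\ d^{1/3}T^{2/3},\ d\sqrt T\big\}.$$
3. *For the capped ball $\{\|w\|\le1,\ s\le\alpha\}$, with $0\le\alpha\le1/2$:*
$$\min\Big\{T,\ \sqrt{dT}+\min\big\{(\alpha d)^{1/3}T^{2/3},\ \alpha d\sqrt T\big\}\Big\}.$$

Thus, up to logarithms, shifting the ball is harmless until its distance from the origin exceeds $1/d$, and the rate $d\sqrt T$ requires constant distance. The assumption $T=\Omega(d^4)$ in [13, Theorem 3] is also necessary up to logarithms. Finally, a half-ball is as easy as a ball, despite its large flat face.

## 6 Proofs

All four theorems rest on one lower bound and one upper bound, which we prove first.

### 6.1 The Lower Bound

**Lemma 1.** *Let $\mathcal W$ be axial, with $\|s\|\le3\sqrt k$ and $\|z\|\le1$ on $\mathcal W$. Let $\|a\|\le1$ and $0<b\le1$. For any player, there is a distribution on valid losses with $\|x''\|\le1$ under which the expected regret is at least $\frac ck\min\{TG(a,b),H(a,b)\}$.*

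*Proof.* Draw $\sigma\in\{-1,1\}^d$ uniformly. We bound the regret on average over $\sigma$, so we may assume that the player is deterministic. In each round, draw independently:

- signs $\zeta_1,\dots,\zeta_d$ with $\Pr(\zeta_i=\sigma_i)=\frac12+\frac b4$;
- a vector $\xi=(\xi',\xi'')\in[-1,1]^{k+d}$ whose coordinates are independent with density $\cos^2(\pi t/2)$.

With $\lambda=1/(9k)$, the loss vector is

$$x=-\lambda\Big(a+\xi',\ \frac{2\zeta+\xi''}{\sqrt d}\Big).$$

Then $\|x''\|\le3\lambda\le1$, and $|\langle x,w\rangle|\le\lambda\big(3\sqrt k(1+\sqrt k)+3\big)\le1$. Given $\sigma$, the mean of $x$ is $-\lambda(a,b\sigma/\sqrt d)$. By rotational invariance, the optimal expected loss is $-\lambda h(a,b)$.

**Information in one round.** Fix $w$. Let $Q_\sigma$ be the law of $-\langle x,w\rangle/\lambda$, and let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped. We claim that

$$\sum_{i=1}^dD_{kl}(Q_\sigma\|Q_{\sigma^i})\le\frac{80\,b^2d}{V(w)}.\tag{6}$$

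If $z=0$, both sides vanish. Otherwise let $u=(s,z/\sqrt d)$, so that $\|u\|^2=\|z\|^2V(w)/d^2$. Let $f_+$ and $f_-$ be the densities of $-\langle x,w\rangle/\lambda$ given $\zeta_i=1$ and $\zeta_i=-1$.

Changing $\zeta_i$ from $-1$ to $1$ has the same effect on the observation as translating $\xi$ by $v=\frac{4z_i}{\sqrt d}\frac{u}{\|u\|^2}$. The square root of the density of $\xi$ is the Lipschitz function $\psi(\xi)=\prod_j\cos(\pi\xi_j/2)$, extended by zero outside the cube. Its partial derivatives are orthogonal in $L_2$, and each has norm $\pi/2$. Data processing for the Hellinger distance gives

$$\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\|\psi(\cdot-v)-\psi\|_{L_2}^2\le\|\partial_v\psi\|_{L_2}^2=\frac{\pi^2}4\|v\|^2=\frac{4\pi^2d\,z_i^2}{\|z\|^2V(w)}.$$

The densities of $Q_\sigma$ and $Q_{\sigma^i}$ differ by $\pm\frac b2(f_+-f_-)$, and both are at least $\frac14(f_++f_-)$. Bounding the KL divergence by the $\chi^2$ divergence,

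$$D_{kl}(Q_\sigma\|Q_{\sigma^i})\le b^2\int\frac{(f_+-f_-)^2}{f_++f_-}\le2b^2\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2.$$

Summing over $i$ and using $8\pi^2\le80$ proves (6).

**Stopping before $\sigma$ is learned.** Let $\kappa=1/2560$, and let $\tau$ be the largest $n\in\{0,\dots,T\}$ with $\sum_{t\le n}1/V(w_t)\le\kappa/b^2$. The first $t-1$ observations determine $w_t$, and hence determine whether $\tau\ge t$. In particular, $\tau$ is a stopping time.

Let $P_\sigma$ be the law of the first $\tau$ observations. The chain rule and (6) give

$$\sum_iD_{kl}(P_\sigma\|P_{\sigma^i})\le80\kappa d=d/32.$$

Let $\mu_t$ be the posterior mean of $\sigma$ after $t$ observations. Then $\mathbb E|\mu_{\tau,i}|$ equals the total variation distance between the laws of the stopped observations given $\sigma_i=1$ and given $\sigma_i=-1$. By convexity, Pinsker's inequality and Jensen's inequality,

$$\mathbb E\|\mu_\tau\|^2\le\sum_i\mathbb E|\mu_{\tau,i}|\le\mathbb E_\sigma\sum_i\sqrt{\tfrac12D_{kl}(P_\sigma\|P_{\sigma^i})}\le\frac d8.$$

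By Doob's inequality, the event $\mathcal E=\{\max_{t\le\tau}\|\mu_t\|^2\le d/4\}$ has probability at least $1/2$.

**Regret.** Put $D_t=h(a,b)-\langle a,s_t\rangle$. From the definitions,

$$D_t\ge b\|z_t\|,\qquad D_t\ge G(a,b),\qquad D_t\ge b^2H(a,b)/V(w_t).$$

Given the past observations, the expected regret of round $t$ is $\lambda\big(D_t-b\langle\mu_{t-1},z_t\rangle/\sqrt d\big)$. This is always nonnegative. On $\mathcal E$, it is at least $\lambda D_t/2$ for every $t\le\min\{\tau+1,T\}$.

If $\tau=T$, then $\sum_{t\le T}D_t\ge TG(a,b)$. Otherwise, the definition of $\tau$ gives $\sum_{t\le\tau+1}D_t\ge\kappa H(a,b)$. The expected regret is therefore at least $\frac\lambda4\min\{TG(a,b),\kappa H(a,b)\}$. ∎

### 6.2 The Upper Bound

For $0<\rho\le1$, let $V_\rho(w)=\rho^2d+d^2\|s\|^2/\|z\|^2$, and define $H_\rho$ like $H$ with $V_\rho$ in place of $V$. Let $\operatorname{osc}(a)=\max_{\mathcal W}\langle a,s\rangle-\min_{\mathcal W}\langle a,s\rangle$. A normalized domain has a point with $\|z\|=1$, so

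$$G(a,\beta)\ge\beta-\operatorname{osc}(a).\tag{7}$$

**Lemma 2.** *Let $\mathcal W$ be a normalized axial domain whose hull has nonempty interior. Suppose that a number $\Psi\ge\sqrt T$ satisfies $\Psi\ge d\log(T/\Psi)$, and that*

$$G(a,\beta)H_\rho(a,\beta)\le\frac{2\Psi^2}T\quad\text{whenever}\quad G(a,\beta)\ge1\ \text{ and }\ \operatorname{osc}(a)\le\frac T{4\Psi}.\tag{8}$$

*Then some player has expected regret at most $Ck^2\Psi\sqrt{\log T}$ against every adversary that uses valid losses with $\|x''\|\le\rho$.*

*Proof.* Let $\mathcal C=\operatorname{conv}(\mathcal W)$ and $K=\{(s,r)\in\mathbb R^{k+1}:(s,re_1)\in\mathcal C\}$. The convex body $K$ is symmetric in $r$. Its support function at $(a,b)$, for $b\ge0$, is $h(a,b)$.

**The barrier.** By [11], $K$ has a $\nu$-self-concordant barrier $F$ with $k+1\le\nu\le Ck$. Adding its reflection, we may assume that $F$ is even in $r$. Let $p_0=(s_0,0)$ be its minimizer, and let $\phi$ be its convex conjugate, which is even in its last coordinate. Write $\|v\|_p^2=v^\top\nabla^2F(p)v$.

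We use the following standard facts ([11, Chapter 2], [10, Sections 4.1–4.2]), for $p,p'\in\operatorname{int}K$ and $q\in K$:

- **(F1)** If $\|v\|_p\le1$, then $p+v\in K$.
- **(F2)** $\langle\nabla F(p),q-p\rangle\le\nu$.
- **(F3)** $\langle\nabla F(p')-\nabla F(p),p'-p\rangle\ge\|p'-p\|_p^2/(1+\|p'-p\|_p)$.
- **(F4)** $F((1-\epsilon)q+\epsilon p_0)-F(p_0)\le\nu\log(1/\epsilon)$ for $0<\epsilon<1$.
- **(F5)** $\phi$ is finite everywhere, and $\nabla\phi$ is the inverse of $\nabla F$. At $\theta=\nabla F(p)$ we have $\nabla^2\phi(\theta)=\nabla^2F(p)^{-1}$. Moreover, $\phi(\theta+\delta)-\phi(\theta)-\langle\delta,p\rangle\le\delta^\top\nabla^2\phi(\theta)\delta$ whenever the right side is at most $1/4$.

Take $p'=(p+q)/2$ in (F3). The right side of (F3) is at least $\|p'-p\|_p-1$. Since $p'-p=q-p'$, (F2) gives $\langle\nabla F(p'),p'-p\rangle\le\nu$. Hence

$$\|q-p\|_p\le4\nu+\langle\nabla F(p),p-q\rangle.\tag{9}$$

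**Parameters.** Let $\epsilon=20\nu^2\Psi/T$. If $\epsilon>1/2$, the trivial bound $2T$ suffices. So assume $\epsilon\le1/2$, and set

$$\ell=\log(1/\epsilon),\qquad\eta=\frac{\sqrt\ell}{160\,\nu\Psi}.$$

Since $d\ell\le\Psi$, we have $\eta^2d\Psi\le(160\nu)^{-2}$. In particular, $\eta\le1/(160\nu)$.

Consider $p\in(1-\epsilon)K+\epsilon p_0$, and write $\theta=\nabla F(p)=(a,b)$. For every $q\in K$ we have $p+\epsilon(q-p_0)\in K$, so (F2) gives $\langle\theta,q-p_0\rangle\le\nu/\epsilon$. By (9) at $p_0$ and (F1), the point $p_0-(q-p_0)/(4\nu)$ also lies in $K$. Applying the last inequality to it gives $\langle\theta,p_0-q\rangle\le4\nu^2/\epsilon$. Taking $q$ of the form $(s,0)$, we obtain

$$\operatorname{osc}(a)\le5\nu^2/\epsilon=T/(4\Psi).\tag{10}$$

**The strategy.** Let $\tilde F(s,z)=F(s,\|z\|)$. Since $F$ is even in $r$, this function is convex and differentiable on $\operatorname{int}\mathcal C$. Its conjugate is $\tilde\phi(a,z)=\phi(a,\|z\|)$.

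The player maintains a point $m_t\in\mathcal C_\epsilon=(1-\epsilon)\mathcal C+\epsilon m_1$, starting from $m_1=(s_0,0)$. After forming an estimate $\hat x_t$, it updates

$$m_{t+1}\in\arg\min_{m\in\mathcal C_\epsilon}\big\{\tilde F(m)-\langle\nabla\tilde F(m_t)-\eta\hat x_t,\ m\rangle\big\}.$$

To describe round $t$, write $m_t=Jp$, where $J(s,r)=(s,ru)$ for a unit vector $u$, and $p\in K$ has nonnegative last coordinate. Let $(a,b)=\nabla F(p)$. Then $b\ge0$ and $\nabla\tilde F(m_t)=(a,bu)$.

Let $\beta$ be the smallest number with $\beta\ge4b$ and $G(a,\beta)\ge1$. It exists by (7) and continuity. Put $g=G(a,\beta)$, and note that either $\beta=4b$ or $g=1$.

By (8) and (10), we can choose a *probe* $w^\circ=(s^\circ,z^\circ)\in\mathcal W$ with $r^\circ=\|z^\circ\|>0$ such that

$$\frac{gDV^\circ}{\beta^2}\le\frac{4\Psi^2}T,\qquad\text{where }D=h(a,\beta)-\langle a,s^\circ\rangle,\quad V^\circ=V_\rho(w^\circ).\tag{11}$$

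Any point satisfying (11) will do. We have $1\le g\le D\le g+\operatorname{osc}(a)$, so $D/g\le1+T/(4\Psi)\le T/(2\Psi)$. Together with (11), this gives

$$D^2V^\circ\le2\Psi\beta^2.\tag{12}$$

Let $q^\circ=(s^\circ,0)\in K$ and $\gamma=1/(10\nu D)$. Since $\langle\nabla F(p),p\rangle\le h(a,b)\le h(a,\beta)$, inequality (9) gives $\|q^\circ-p\|_p\le4\nu+D\le5\nu D$. By (F1),

$$p^\dagger=p-\frac\gamma{1-\gamma}(q^\circ-p)\in K.$$

To *realize* a point of $\mathcal C$ means to play a random extreme point of $\mathcal C$ having that mean. Such extreme points lie in $\mathcal W$. Writing $y$ for the observed loss, the player does one of the following:

- **(A)** With probability $1/2$, draw $v$ uniformly from $\pm v_1,\dots,\pm v_{k+1}$, where the $v_j$ are orthonormal for $\|\cdot\|_p$. Realize $J(p+v)$, and set $\hat x_t=2(k+1)\,y\,J\nabla^2F(p)v$.
- **(B)** With probability $\gamma/2$, draw $\omega$ uniformly from $\pm e_1,\dots,\pm e_d$. Play $(s^\circ,r^\circ\omega)$, and set $\hat x_t=\frac{2dy}{\gamma r^\circ}\big(0,(I-uu^\top)\omega\big)$.
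- **(C)** Otherwise, realize $Jp^\dagger$ and set $\hat x_t=0$.

Condition on the past and on $x_t$. By the choice of $p^\dagger$, the mean action is $m_t$. Since $\mathbb E[vv^\top]=\nabla^2F(p)^{-1}/(k+1)$, case (A) contributes $JJ^\top x_t=(x_t',uu^\top x_t'')$ to $\mathbb E[\hat x_t]$. Since $\mathbb E_\omega[y\omega]=r^\circ x_t''/d$, case (B) contributes $(0,(I-uu^\top)x_t'')$. Thus $\hat x_t$ is unbiased.

**Reduction to one round.** For $w\in\mathcal C_\epsilon$, the standard mirror descent inequality (see [2] or [9, Chapter 28]) reads

$$\eta\sum_t\langle\hat x_t,m_t-w\rangle\le\tilde F(w)-\tilde F(m_1)+\sum_tS_t,$$

where

$$S_t=\tilde\phi\big(\nabla\tilde F(m_t)-\eta\hat x_t\big)-\tilde\phi\big(\nabla\tilde F(m_t)\big)+\eta\langle\hat x_t,m_t\rangle.$$

Moving a comparator $w^*$ to $(1-\epsilon)w^*+\epsilon m_1$ costs at most $2\epsilon T$. By (F4) and unbiasedness, the expected regret is at most

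$$2\epsilon T+\frac{\nu\ell}\eta+\frac1\eta\sum_t\mathbb E[S_t].\tag{13}$$

In case (C), $S_t=0$. In case (A), the step stays in the range of $J$, and $\tilde\phi\circ J=\phi$. So (F5) gives $S_t\le4(k+1)^2\eta^2\le4\nu^2\eta^2$. It remains to handle case (B).

**A curvature bound.** Let $\partial$ denote differentiation in the last coordinate. We claim that

$$\partial\phi(a,b')\le\frac{36\nu^2g}{\beta^2}\,b'\qquad\text{for all }b'\in[b,\beta/2].\tag{14}$$

Take any $b'\in[0,\beta/2]$ and let $p'=\nabla\phi(a,b')$. Let $q=(s,r)$ satisfy $\|q-p'\|_{p'}\le1$. By (F1), both $q$ and $2p'-q$ lie in $K$. By (F2), we have $\langle(a,b'),p'\rangle\ge h(a,b')-\nu$ and $\langle(a,b'),p'-q\rangle\le\nu$. Therefore

$$\langle a,s\rangle+b'r\ge h(a,0)-2\nu,\qquad\text{while}\qquad\langle a,s\rangle+\beta|r|\le h(a,\beta).$$

Subtracting gives $\beta|r|/2\le g+2\nu\le3\nu g$. By (F5), the extreme values of $r$ over this ellipsoid are $\partial\phi(a,b')\pm\sqrt{\partial^2\phi(a,b')}$. Hence, throughout $[0,\beta/2]$,

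$$\partial\phi(a,b')\le6\nu g/\beta,\qquad\partial^2\phi(a,b')\le36\nu^2g^2/\beta^2.$$

If $\beta=4b$, the first bound gives (14), because $b'\ge\beta/4$ there. Otherwise $g=1$, and (14) follows by integrating the second bound from $\partial\phi(a,0)=0$.

**The cost of a probe.** In case (B), $y=\langle x_t',s^\circ\rangle+r^\circ\langle x_t'',\omega\rangle$. Therefore

$$\mathbb E_\omega[y^2]\le\frac{(r^\circ)^2V^\circ}{d^2},\qquad y^2\le2d\cdot\frac{(r^\circ)^2V^\circ}{d^2},\tag{15}$$

where the second bound holds because $\omega$ is uniform on $2d$ values. The first bound gives $\mathbb E_\omega\|\hat x_t\|^2\le4V^\circ/\gamma^2$. The second, together with (12), gives

$$\eta^2\|\hat x_t\|^2\le800\nu^2\eta^2dD^2V^\circ\le1600\nu^2\eta^2d\Psi\beta^2\le\beta^2/16.$$

The estimate has no $s$-component and is orthogonal to $(0,u)$. So $S_t=\phi(a,b_1)-\phi(a,b)$, where $b_1=(b^2+\eta^2\|\hat x_t\|^2)^{1/2}\le\beta/2$. Integrating (14) yields $S_t\le18\nu^2g\eta^2\|\hat x_t\|^2/\beta^2$. By (11), the contribution of case (B) to $\mathbb E[S_t]$ is at most

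$$\frac\gamma2\cdot\frac{18\nu^2g\eta^2}{\beta^2}\cdot\frac{4V^\circ}{\gamma^2}=360\nu^3\eta^2\,\frac{gDV^\circ}{\beta^2}\le1440\nu^3\eta^2\frac{\Psi^2}T.$$

Adding case (A) and using $\Psi^2\ge T$, we get $\mathbb E[S_t]\le1442\nu^3\eta^2\Psi^2/T$. So (13) is at most $40\nu^2\Psi+170\nu^2\Psi\sqrt\ell$. Since $\ell\le\log T$ and $\nu\le Ck$, the lemma follows. ∎

### 6.3 Proof of Theorems 1 and 2

Let $\rho=1$ for Theorem 1 and $\rho=1/\sqrt d$ for Theorem 2. In both cases $T\ge d^2/\rho^2$.

For the lower bounds, apply Lemma 1 to $\{(s,\rho z):(s,z)\in\mathcal B\}$. A loss $(x',x'')$ on this set corresponds to the loss $(x',\rho x'')$ on $\mathcal B$, which is valid and has second block of norm at most $\rho$. On this set $|s|\ge1$, so $V\ge d^2/\rho^2$. Hence $G(0,b)=\rho b$ and $H(0,b)\ge d^2/(\rho b)$. The choice $b=d/(\rho\sqrt T)\le1$ gives regret at least $cd\sqrt T$.

For the upper bounds, apply Lemma 2 to $\mathcal C=\operatorname{conv}(\mathcal B)$ with $\Psi=2\rho\sqrt{dT}\ge\sqrt T$. Writing $N=\sqrt{a^2+\beta^2}$, we have

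$$h(a,\beta)=2|a|+N,\qquad G(a,\beta)=N-|a|=\frac{\beta^2}{N+|a|}.$$

The probe $w^\circ=(0,e_1/2)$ has $V_\rho(w^\circ)=\rho^2d$. So for all $a$ and $\beta>0$,

$$G(a,\beta)H_\rho(a,\beta)\le\frac{G(a,\beta)\,h(a,\beta)\,V_\rho(w^\circ)}{\beta^2}=\frac{2|a|+N}{|a|+N}\,\rho^2d\le2\rho^2d=\frac{\Psi^2}{2T}.\tag{16}$$

This verifies (8). If $\rho=1$, then $d\log(T/\Psi)\le dT/\Psi\le\Psi$. If $\rho=1/\sqrt d$, then $d\log(T/\Psi)\le\frac12T^{1/3}\log T\le2\sqrt T=\Psi$. Lemma 2 now gives both upper bounds.

**Few extra points.** By (16), this one probe always satisfies (11). The strategy therefore plays only the points $(0,\pm e_i/2)$ and extreme points of $\mathcal C$, which lie in $\mathcal B$.

**Low precision.** Rounding keeps $y$ unbiased and in $[-1,1]$. It moves $y$ by at most $1/d$, and adds at most $1/(4d^2)\le(r^\circ)^2V^\circ/d^2$ to its second moment. So (15) holds with $6V^\circ$ in place of $V^\circ$. By (16), so does (11), and the rest of the proof of Lemma 2 is unchanged.

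**Finite domains.** Let $\mathcal B'\subset\mathcal B$ be a finite origin-symmetric $\delta$-net, with $\delta\le1/2$. Since $\mathcal C$ contains the unit ball, comparing support functions gives

$$(1-\delta)\mathcal C\subseteq\operatorname{conv}(\mathcal B')\subseteq\mathcal C.$$

A player on $\mathcal B'$ is also a player on $\mathcal B$, and losses valid for $\mathcal B$ are valid for $\mathcal B'$. So the lower bounds decrease by at most $\delta T$.

Conversely, if $x_t$ is valid for $\mathcal B'$, then $x_t/2$ is valid for $\mathcal C$. Run the strategy for $\mathcal C$ on the losses $x_t/2$, and play its actions multiplied by $1-\delta$, rescaling the observations accordingly. This at most doubles the regret bound and adds $2\delta T$. Taking $\delta$ to be a small multiple of $1/T$ completes the proof. ∎

### 6.4 Proof of Theorem 3

The lower bound follows from Lemma 1. For the upper bound, write $\Psi=\Psi_T(\mathcal W)$. If $\Psi>T/4$, the bound $2T$ suffices. So assume $\Psi\le T/4$. Then (5) gives $\Psi\ge\sqrt{V_{\min}T}\ge\sqrt{dT}$, and hence $d\log(T/\Psi)\le dT/\Psi\le\Psi$.

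Suppose first that some unit vector $a$ has $\operatorname{osc}(a)<1/2$. By (3), $|\langle a,s\rangle|\ge1/2$ throughout $\mathcal W$, so $V_{\min}\ge d^2/4$. Then $\Psi\ge d\sqrt T/2$, and (2) gives the result.

Otherwise $\|a\|\le2\operatorname{osc}(a)$ for all $a$. In this case no nonzero linear functional is constant on $\mathcal W$, so the hull has nonempty interior. It remains to check (8) with $\rho=1$.

Let $A=T/(2\Psi)\ge2$, and suppose that $g=G(a,\beta)\ge1$ and $\operatorname{osc}(a)\le A/2$. Then $\|a\|\le A\le gA$, and (7) gives $\beta\le g+A/2\le gA$. So the pair $(a,\beta)/(gA)$ is admissible in (4).

At this pair, $TG=T/A=2\Psi>\Psi$. By the definition of $\Psi$, the value of $H$ there must be at most $\Psi$. By homogeneity, this says that $gA\,H(a,\beta)\le\Psi$, which is (8). Lemma 2 completes the proof. ∎

### 6.5 Proof of Theorem 4

All three domains are normalized. Write $N=\sqrt{a^2+b^2}$.

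For the shifted ball, $h(a,b)=a\alpha+N$ and $G=N-|a|$. Also $h(a,b)-as\le N+|a|$ on the domain. Thus $GH\le V_{\min}$, and (5) gives $\Psi_T=\min\{T,\sqrt{V_{\min}T}\}$. The infimum of $s^2/\|z\|^2$ is $0$ if $\alpha\le1$. Otherwise it is $\alpha^2-1$, attained on a tangent from the origin. This proves part 1.

For the capped ball and $a\le0$, we have $h(a,b)=N$ and $G=N-|a|$. The point $(0,e_1)$ gives $GH\le d$, so these pairs contribute at most $\min\{T,\sqrt{dT}\}$ to (4). For the cylinder, symmetry lets us assume $a\ge0$. We treat the remaining pairs for both domains together, setting $\alpha=1$ for the cylinder.

Let $0\le a\le1$. Both domains contain $(0,e_1)$ and $(\alpha,e_1/2)$. Hence $b/2\le G\le b$, and

$$h(a,b)-as=G(a,b)+a(\alpha-s).$$

Using these two points in the definition of $H$ gives $H(a,b)\le4M(b)$, where

$$M(b)=\frac db+\min\Big\{\frac{\alpha d}{b^2},\ \frac{\alpha^2d^2}b\Big\}.$$

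Conversely, take $a=1$. The product $(h(1,b)-s)V(w)$ is always at least $bd/2$. It is at least $\alpha d/2$ when $s\le\alpha/2$, and at least $b\alpha^2d^2/8$ when $s>\alpha/2$. So $H(1,b)\ge M(b)/16$.

Consequently, $\Psi_T$ is of the order of $\sup_{0<b\le1}\min\{Tb,M(b)\}$. The function $Tb$ meets $d/b$, $\alpha d/b^2$ and $\alpha^2d^2/b$ at the values $\sqrt{dT}$, $(\alpha d)^{1/3}T^{2/3}$ and $\alpha d\sqrt T$, respectively. This proves part 3. Part 2 is the case $\alpha=1$, since $\sqrt{dT}\le\min\{d^{1/3}T^{2/3},d\sqrt T\}$ for $T\ge d$, and the minimum equals $T$ for $T<d$. ∎
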